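\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{The last tie and the power of three choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Start with $n$ empty bins and put each ball in the fullest of $d$ random bins. Eventually the loads become distinct and stay distinct. For each fixed $d\ge2$ we prove a limit theorem, as $n\to\infty$, for the time and the place of the last tie. For $d=2$ it comes after about $2n^3\log n$ balls, near the top of the ranking. For $d=3$ it comes after about $\frac13n^3\log n$ balls, at an asymptotically uniform rank. In both cases the fluctuations are Gumbel, with explicit centering. For $d\ge4$ it comes after order $n^d$ balls, among the few lightest bins. We also show that three choices is the fastest of all rules that pick a bin by its rank with fixed probabilities, up to an additive $O(n^3)$ balls.
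\end{abstract}

\section{Introduction}

An allocation algorithm distributes a stream of balls among $n$ bins. In the balanced algorithm of \cite{azar}, each ball inspects $d$ random bins and joins the emptiest. In the algorithm UNFAIR of \cite{red14,red26} (called GREEDY in the first paper) it joins the fullest.

Under UNFAIR the bins drift apart, and at some point their ranking freezes. \cite{red26} shows that $n^{3d+12}$ balls are enough for this with high probability. She deduces a power law for the loads, and suggests that this initialization phase could be improved. As far as we know, hers is the best available bound on the freezing time. \cite{ags} prove almost sure freezing for a large class of ranking-based processes with a fixed number of components.

This paper asks how the initialization phase ends. Which two bins are the last to be tied, when does that happen, and which $d$ gets there first?

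One might expect more choices to separate the bins sooner. In fact three choices are six times faster than two, and four choices are slower than either by a factor of order $n/\log n$. The reason is that ranks receiving balls with probabilities $p<p'$ separate at the exponential rate $(\sqrt{p'}-\sqrt p)^2$. The square roots crowd together at the top when $d=2$ and at the bottom when $d\ge4$. When $d=3$ they are almost evenly spaced.

The exponent $(\sqrt{p'}-\sqrt p)^2$ is familiar for independent Poisson counts; \cite{do} use it to study when such counts are correctly ordered at a fixed time. Gumbel laws for last-passage times of independent diffusions appear in \cite{ccs}. Our loads are not independent, since all $n$ bins start in one tie and interact strongly for a long time. This interaction survives in the limit. For $d=2,3$ it multiplies the expected number of pairs with a late tie by $81/64$.

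To find that constant we compare UNFAIR locally with a process whose rates form a geometric progression. That process is the Hall--Littlewood process of \citet[Proposition 3.4]{vp}, and its eigenfunctions are the classical polynomials of \citet[Chapter III]{mac}. For a Brownian analogue, \cite{flms} obtain the large-time density of a fixed number of particles; the product in their equation (25) is the continuous form of the one we use. The main work here is to get estimates that are uniform in the number of bins and precise on events of probability about $1/n$.

\section{Definitions}

Bins are initially empty unless we say otherwise. Ranks are counted from the lightest bin.

\begin{definition}
A \emph{rank rule} is given by nonnegative rates $p_1,\dots,p_n$, not all zero. Each ball goes to the $i^{th}$ lightest bin with probability proportional to $p_i$, tied bins being ordered at random. UNFAIR with $d$ choices, sampled with replacement, is the rank rule $p_i=i^d-(i-1)^d$.
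\end{definition}

\begin{definition}
The \emph{freezing time} $T$ is the least $m$ such that the loads are distinct after $m'$ balls for every $m'\ge m$. (If there is none, $T=\infty$.) After $T-1$ balls exactly one pair of ranks, $I$ and $I+1$, is tied. We call $I$ the \emph{place of the last tie}.
\end{definition}

We work in continuous time. Rank $j$ has a Poisson clock of rate $p_j$. When it rings, we add one to the $j^{th}$ coordinate of the sorted load vector $x_1\le\dots\le x_n$ and sort again. So the coordinate that grows is the highest one tied with $x_j$. Put
\[
g_i=x_{i+1}-x_i,\qquad \tau_i=\sup\{t:g_i(t)=0\},\qquad \tau=\max_i\tau_i .
\]
A ring increases at most one gap, which is why $I$ is unique. We have $\tau=\tau_I$, and $T$ is the number of rings in $[0,\tau]$.

The \emph{block} $[a,b]$ is the same process run with only the ranks $a,\dots,b$ and their clocks. We write $G_i$ for the gap of the block $[i,i+1]$. With $p=p_i$ and $p'=p_{i+1}$, it steps up at rate $p'$ and down at rate $p$, except that from $0$ it steps up at rate $p+p'$. When $0<p<p'$ we set
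\[
\delta=p'-p,\quad \mu=\sqrt{pp'},\quad \theta=\tfrac12\log\frac{p'}p,\quad
\beta=\frac{p'-p}{p'+p},\quad \gamma=(\sqrt{p'}-\sqrt p)^2,
\]
\[
h(g)=(1+\beta g)e^{-\theta g},\qquad w(v)=\pi^{-1/2}v^{-3/2}e^{-v},
\]
adding a subscript $i$ when needed. Note that $\beta=\tanh\theta$, $\delta=2\mu\sinh\theta$ and $\gamma=4\mu\sinh^2(\theta/2)$. Also $0<h\le1$, and $h$ is $\theta$-Lipschitz.

Rates are \emph{regular} if they are positive, strictly increasing, convex and log-concave in the rank. Increasing geometric progressions are regular. So are the rates $p_i=\int_{i-1}^i du^{d-1}\dd u$ of UNFAIR for $d\ge2$, because convolution preserves log-concavity. The positive constants $c,C$ depend at most on $d$ unless stated otherwise.

\section{Results}

Let $\mathcal G$ be a standard Gumbel variable, so $\Pr(\mathcal G\le y)=\exp(-e^{-y})$, and let
\[
c_0=\frac{81}{64\sqrt\pi}.
\]

\begin{theorem}\label{main}
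Run UNFAIR from $n$ empty bins with $d$ fixed. The following limits hold in distribution as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $d=2$, then
\[
\Big(\frac{T}{2n^3}-\log n+\frac52\log\log n-\log c_0,\ \frac{(n-I)\log n}{n}\Big)\to(\mathcal G,X),
\]
where $X$ is exponential with mean $1$ and independent of $\mathcal G$.
\item[(b)] If $d=3$, then
\[
\Big(\frac{3T}{n^3}-\log n+\frac32\log\log n-\log c_0,\ \frac In\Big)\to(\mathcal G,X),
\]
where $X$ is uniform on $[0,1]$ and independent of $\mathcal G$.
\item[(c)] If $d\ge4$, then $(T/n^d,I)$ converges to a random pair $(Z_d,I_d)$ in $(0,\infty)\times\{1,2,\dots\}$. With $\gamma_1=(\sqrt{2^d-1}-1)^2$,
\[
c\,t^{-3/2}e^{-\gamma_1t}\le\Pr(Z_d>t)\le Ce^{-\gamma_1t}\qquad(t\ge1).
\]
\end{enumerate}
\end{theorem}

No rank rule can improve on either of the two leading terms in part (b).

\begin{theorem}\label{opt}
There is an absolute constant $c>0$ such that, for every $M>0$,
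\[
\limsup_{n\to\infty}\ \sup\ \Pr\Big(T\le\frac{n^3}3\Big(\log n-\frac32\log\log n-M\Big)\Big)\le e^{-cM},
\]
where the supremum is over all rank rules on $n$ initially empty bins.
\end{theorem}

In \cite{red26} the bins are re-sorted after every ball, with ties ordered at random each time. Theorem \ref{main} gives the sharp form of the initialization bound proved there.

\begin{corollary}
Fix $d\ge2$. Let $Y_m$ be the event that this ordering never changes after the $m^{th}$ ball of UNFAIR. Then $0\le\Pr(Y_m)-\Pr(T\le m)\le4d/n$. In particular $Y_m$ has a sharp threshold at $m=2n^3\log n$ for $d=2$ and at $m=\frac13n^3\log n$ for $d=3$. For $d\ge4$, $\Pr(Y_m)\to1$ if and only if $m/n^d\to\infty$.
\end{corollary}

\begin{proof}
If $T\le m$ then $Y_m$ holds. Otherwise take two tied bins at the first step, from $m$ on, that has a tie. Each later ball enters one of them with probability at most $2d/n$. Until that happens, each step reverses their order with probability $1/2$. So their order survives with probability at most $4d/n$.
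\end{proof}

\subsection{Proof sketch}

A tie at gap $i$ after time $t$ has probability at most $Ce^{-\gamma_it}$, however many bins there are (Lemma \ref{spacing}). With a comparison to two bins (Lemmas \ref{compare} and \ref{two}), this settles $d\ge4$. The same comparison gives Theorem \ref{opt}.

For $d=2,3$ we stop at a time $s$ that is a large multiple of $1/\gamma_i$. A pair with a late tie rarely meets its neighbors after time $s$ (Lemma \ref{decouple}). From then on it is effectively a two-bin process, and it is tied after time $t$ with conditional probability about
\[
w(\gamma_it)\,e^{\gamma_is}h_i(g_i(s)).
\]
The factor $e^{\gamma_is}h_i(g_i(s))$ carries the whole effect of the crowded start. For an isolated pair its mean is $1$. Inside a long block with slowly increasing geometric rates its mean is close to $(9/8)^2$, one factor for each side (Lemma \ref{geom}). We cut UNFAIR into nearly independent, nearly geometric blocks (Lemma \ref{energy}) to get a law of large numbers for these factors. A Poisson approximation finishes the proof.

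\subsection{Separation Lemmas}

\begin{lemma}\label{compare}
Take any rates, and start each block from the corresponding loads of the full process.
\begin{enumerate}
\item[(a)] For $j\le a$, the load $x_j$ is always at most that of rank $j$ in the block $[1,a]$. For $j\ge b$, it is always at least that of rank $j$ in the block $[b,n]$.
\item[(b)] Applying the same ring to two sorted vectors does not increase their $\ell^1$ distance.
\item[(c)] At all times $g_i\le G_i+1$. So if clock $i$ rings while $G_i=0$, then $g_i=0$ just before or just after that ring.
\end{enumerate}
\end{lemma}

\begin{proof}
Sorting preserves the coordinatewise order and does not increase $\ell^1$ distances. This gives (b). On ranks $1,\dots,a$, a ring of the full process either acts by the block rule or does nothing. On ranks $b,\dots,n$, clocks $b,\dots,n$ act by the block rule, and the other clocks can only add balls. This gives (a).

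For (c), a ring of clock $i+1$ raises $G_i$ by one and $g_i$ by at most one. A ring of clock $i$ lowers $G_i$ by at most one, and it lowers $g_i$ or leaves $g_i\le1$. Any other ring can raise $g_i$ only from $0$ to $1$.
\end{proof}

The next bound has no factor depending on $n$. Its test functions are a rational variant of the observable $q^{\text{number of balls above a level}}$, a standard tool for Hall--Littlewood processes.

\begin{lemma}\label{spacing}
Take regular rates, ranks $a<b$, and $\alpha>0$. Put
\[
A=\frac{2p_b}{p_b-p_{b-1}},\qquad \kappa=p_b(1-e^{-\alpha})-p_a(e^\alpha-1).
\]
For every starting state and every stopping time $\sigma$,
\[
\E\big[e^{\kappa\sigma-\alpha(x_b-x_a)(\sigma)};\sigma<\infty\big]\le e^2(1+\alpha A)^2e^{-\alpha(x_b-x_a)(0)} .
\]
\end{lemma}

\begin{proof}
Write $\cL$ for the generator of the block under discussion.

\emph{The lower block.} For a state $y$ of $[1,a]$ and $z\in\mathbb Z$, let $D=D(z)=\sum_j(y_j-z)_+$ and $F(z)=A/(A+D)$. Then $F(z)=\Pr(Y\le z)$ for an integer random variable $Y\le y_a$. Define
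\[
U(y)=\E e^{\alpha Y}=(e^\alpha-1)\sum_ze^{\alpha z}(1-F(z)).
\]
For $l=\lceil1/\alpha\rceil$ we have $\Pr(Y>y_a-l)\ge l/(A+l)$. Hence
\begin{equation}\label{U}
\frac{e^{\alpha y_a}}{e(1+\alpha A)}\le U(y)\le e^{\alpha y_a}.
\end{equation}
Let $k=D(z-1)-D(z)$ be the number of loads that are at least $z$. By log-concavity, $p_{j-1}/p_j\le1-2/A\le A/(A+2)$ for $j\le b$. So $D$ increases at rate
\[
\sum_{j=0}^{k-1}p_{a-j}\le p_a\sum_{j=0}^{k-1}\frac{A(A+1)}{(A+j)(A+j+1)}
=p_ak\frac{A+1}{A+k}\le p_ak\frac{A+D+1}{A+D+k}.
\]
It follows that
\[
\cL(1-F(z))\le\frac{p_akA}{(A+D)(A+D+k)}=p_a\Pr(Y=z).
\]
Summing over $z$ gives $\cL U\le p_a(e^\alpha-1)U$.

\emph{The upper block.} For a state $y$ of $[b,n]$, let $D=\sum_j(z-y_j)_+$ and $F(z)=A/(A+D)$. Now $F(z)=\Pr(Y\ge z)$ for a variable $Y\ge y_b$. Define
\[
V(y)=\E e^{-\alpha Y}=(e^\alpha-1)\sum_ze^{-\alpha z}(1-F(z)).
\]
As before, $V$ satisfies \eqref{U} with $-y_b$ in place of $y_a$. Let $k=D(z)-D(z-1)\le D$ be the number of loads below $z$. By convexity, $p_{b+j}\ge p_b(1+2j/A)$. So $D$ decreases at rate at least
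\[
p_bk\Big(1+\frac{k-1}A\Big)\ge p_bk\frac{A+D-1}{A+D-k}.
\]
Hence $\cL F(z)\ge p_b\Pr(Y=z-1)$, and $\cL V\le-p_b(1-e^{-\alpha})V$.

The two blocks use disjoint clocks, so $e^{\kappa t}UV$ is a nonnegative supermartingale. Now use optional stopping, the bounds on $U$ and $V$, and Lemma \ref{compare}(a).
\end{proof}

For UNFAIR take $(a,b)=(i,i+1)$ and $\alpha=\theta_i$. Then $\kappa=\gamma_i$ and $\alpha A\le p_{i+1}/p_i<2^d$. Stopping at the first zero of $g_i$ from time $t$ on gives
\begin{equation}\label{tail}
\Pr(\tau_i>t)\le Ce^{-\gamma_it}\qquad\text{for all }n,\ i<n,\ t\ge0 .
\end{equation}

We next refine the gambler's ruin estimate of \cite{red14} by keeping track of time. Let $\psi_u(g)$ be the probability that the two-bin gap $G$, started at $g$, equals $0$ at some time $\ge u$.

\begin{lemma}\label{two}
Let $0<p<p'$. The constants below are absolute.
\begin{enumerate}
\item[(a)] $\psi_u(0)\ge c(1+\gamma u)^{-3/2}e^{-\gamma u}$.
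\item[(b)] If $\theta\le1$, then $\psi_u(g)\le Cw(\gamma u)h(g)$.
\item[(c)] Put $\chi=\cosh^2\theta/\cosh(\theta/2)$. Then $\sup_g|\psi_u(g)/w(\gamma u)-\chi h(g)|\to0$ as $\gamma u\to\infty$, uniformly over rates with $\theta\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\omega<\pi$ let
\[
\phi_\omega(g)=\cos\omega g+\beta\cot\omega\sin\omega g,\qquad
R(\omega)=\frac{\sin^2\omega}{\sin^2\omega+\beta^2\cos^2\omega},
\]
and $\lambda=\gamma+2\mu(1-\cos\omega)$. Substitution shows that $e^{-\theta g}\phi_\omega(g)$ is an eigenfunction of the generator of $G$ with eigenvalue $-\lambda$, including at $g=0$. With $\zeta=e^{\mathrm i\omega}$,
\[
\phi_\omega(g)R(\omega)=\operatorname{Re}\frac{\zeta^g(1-\zeta^2)}{(1+\beta)-(1-\beta)\zeta^2}.
\]
The fraction is analytic on the closed unit disk, so the average of this expression over $\omega$ is $\mathbf 1_{g=0}/(1+\beta)$. Bounded solutions of the backward equation are unique, and therefore
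\[
\Pr\nolimits_g(G(u)=0)=\frac{1+\beta}\pi e^{-\theta g}\int_0^\pi\phi_\omega(g)R(\omega)e^{-\lambda u}\dd\omega .
\]
By gambler's ruin, $\psi_u(g)=\E_ge^{-2\theta G(u)}$. This tends to $0$ as $u\to\infty$, and its derivative in $u$ is $-(p+p')(1-e^{-2\theta})\Pr_g(G(u)=0)$. Integrating,
\begin{equation}\label{spec}
\psi_u(g)=\frac{2\delta}\pi e^{-\theta g}\int_0^\pi\phi_\omega(g)R(\omega)\frac{e^{-\lambda u}}\lambda\dd\omega .
\end{equation}

For (a), the integrand at $g=0$ is positive, so we may keep only $\omega\le\beta(1+\gamma u)^{-1/2}$. There $R\ge\omega^2/(4\beta^2)$. Since $\mu\beta^2\le\gamma$, also $e^{-\lambda u}/\lambda\ge e^{-\gamma u-1}/(2\gamma)$. Now use $\delta\beta/\gamma\ge1$.

For (b), insert into \eqref{spec} the bounds
\[
|\phi_\omega(g)|\le1+\beta g,\qquad R\le\omega^2/\beta^2,\qquad \lambda\ge\gamma+4\mu\omega^2/\pi^2,
\]
and note that $\delta\gamma^{1/2}/(2\beta^2\mu^{3/2})=\chi$.

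For (c), substitute $\omega=\xi/\sqrt{\mu u}$, so that $\omega/\beta=O(\xi/\sqrt{\gamma u})$. For bounded $\xi$ and $\beta g$ we have, uniformly,
\[
\phi_\omega(g)=1+\beta g+o(1),\quad R\sim\omega^2/\beta^2,\quad\lambda\sim\gamma,\quad(\lambda-\gamma)u=\xi^2+o(1).
\]
The bounds above give domination, and $\int_0^\infty\xi^2e^{-\xi^2}\dd\xi=\sqrt\pi/4$. This proves (c) for bounded $\beta g$. For large $\beta g$ both terms in (c) are small, by (b).
\end{proof}

Fix a gap $i$. A \emph{contact} is a time at which $g_{i-1}=0$ or $g_{i+1}=0$; gaps that do not exist are ignored. While there is no contact, $g_i$ moves by the two-bin rule. Given $t$, let $\cE=\{\tau_i>t\}$. For $r\le t$, let $\cE^r$ be the event that $G_i$, restarted at time $r$ from $g_i(r)$, equals $0$ at some time $\ge t$. Put
\[
\cB=(\cE\cup\cE^s)\cap\{\text{there is a contact at some time}\ge s\}.
\]
Outside $\cB$, the events $\cE$ and $\cE^s$ agree.

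\begin{lemma}\label{decouple}
There is $\theta_0\in(0,1]$, depending only on $d$, with the following property. Suppose the rates are those of UNFAIR or an increasing geometric progression, and $\theta_i\le\theta_0$. If $\gamma_it\ge4$ and $0\le s\le t/10$, then
\[
\Pr(\cB)\le Ce^{-\gamma_is}w(\gamma_it).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{spacing} with $\alpha=3\theta/4$ to ranks $i-1\le a<b\le i+2$. For both families of rates, $\alpha A$ is bounded and
\[
\kappa=(p_b-p_a)\sinh\alpha-(p_a+p_b)(\cosh\alpha-1)=\gamma\Big(\frac32(b-a)-\frac9{16}+O(\theta)\Big).
\]
For small $\theta_0$ this is positive when $b-a=1$, and at least $9\gamma/4$ when $b-a=2$. So from any starting state, for $|j-i|\le1$,
\begin{equation}\label{e1}
\E[e^{-\alpha g_j(\sigma)};\sigma<\infty]\le Ce^{-\alpha g_j(0)} .
\end{equation}
For $j=i\pm1$ and stopping times $\sigma\ge r$ we also get
\begin{equation}\label{e2}
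\E[e^{-\alpha(g_i+g_j)(\sigma)};\sigma<\infty]\le Ce^{-9\gamma r/4}.
\end{equation}
Let $\sigma(r)$ be the first contact at or after $r$. At that time $g_i=g_i+g_j$ for some $j=i\pm1$, so
\begin{equation}\label{e3}
\E[e^{-\alpha g_i(\sigma(r))};\sigma(r)<\infty]\le Ce^{-9\gamma r/4}.
\end{equation}
Finally, $h(g)\le Ce^{-\alpha g}$, so Lemma \ref{two}(b) gives
\begin{equation}\label{e4}
\psi_{t-r}(g)\le Cw(\gamma t)e^{\gamma r-\alpha g}\qquad(0\le r\le3t/4).
\end{equation}

Let $\mathcal D$ be the event that $[t/2,\infty)$ contains both a contact and a zero of $g_i$. For $j=i\pm1$, stop at the first time from $t/2$ on when one of $g_i,g_j$ vanishes. The other then equals $g_i+g_j$, and \eqref{e1} bounds its chance of ever vanishing. By \eqref{e2}, $\Pr(\mathcal D)\le Ce^{-9\gamma t/8}$.

Below, $r$ runs over the points $s,s+1/\gamma,s+2/\gamma,\dots$ less than $t/2$, and $r'=r+1/\gamma$.

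Suppose $\cB\cap\cE$ occurs and $\mathcal D$ does not. Then for some $r$ there is a contact in $[r,r')$ and none later, so $\cE^{r'}$ occurs. Use \eqref{e4} at time $r'$, then \eqref{e1} from time $\sigma(r)$, then \eqref{e3}. The total probability is at most
\begin{equation}\label{e5}
C\sum_rw(\gamma t)e^{\gamma r}e^{-9\gamma r/4}\le Ce^{-\gamma s}w(\gamma t).
\end{equation}

Suppose instead that $\cB\cap\cE^s$ occurs and $\mathcal D$ does not. The restarted $G_i$ equals $g_i$ on $[s,\sigma(s)]$. A zero in $[t,\sigma(s)]$ would imply $\mathcal D$, so $G_i$ has a zero at or after $\max(t,\sigma(s))$. If $\sigma(s)\in[r,r')$ then $\sigma(s)=\sigma(r)$, and \eqref{e4} and \eqref{e3} give \eqref{e5} again. If $\sigma(s)\ge t/2$ then $\sigma(s)=\sigma(t/2)$. In this case gambler's ruin, $e^{-2\theta g}\le e^{-\alpha g}$ and \eqref{e3} give probability at most $Ce^{-9\gamma t/8}$.

Since $s\le t/10$, we have $e^{-9\gamma t/8}\le Ce^{-\gamma s}w(\gamma t)$, and the lemma follows.
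\end{proof}

\subsection{Initialization Lemmas}

We now compute the effect of the crowded start. For $0<q<1$ write $[u]=1-q^u$ and
\[
\Gamma_q(k)=\frac{[3/2]^2}{[1][2]}\cdot\frac{[k+1][k+2]}{[k+3/2]^2}.
\]
By concavity, $1\le[u+1/2]/[u]\le1+1/(2u)$. So $\Gamma_q(k)\to9/8$ whenever $q\to1$ and $k\to\infty$.

\begin{lemma}\label{geom}
Take $N$ empty bins with $p_j/p_{j+1}=q=e^{-2\theta}$ for all $j$, where $0<\theta\le\theta_0$. For every $i<N$ and $s\ge0$,
\[
\big|e^{\gamma_is}\E h(g_i(s))-\Gamma_q(i-1)\Gamma_q(N-i-1)\big|\le Ce^{-\gamma_is},
\]
with $C$ independent of $N$, $i$ and the rates.
\end{lemma}

\begin{proof}
Let $H(s)=e^{\gamma s}\E h(g_i(s))$. By Lemma \ref{two}(c), $\Pr(\cE^s)/w(\gamma t)\to\chi H(s)$ as $t\to\infty$. Comparing $\cE^s$ and $\cE^{s'}$ with $\cE$ by Lemma \ref{decouple}, we get $|H(s)-H(s')|\le Ce^{-\gamma s}$ for $s'>s$. It remains to identify $H(\infty)$. From here on, constants may depend on $N$ and the rates.

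\emph{An eigenfunction.} Let $Q(u,v)=(v-qu)/(v-u)$. For $x\in\mathbb Z_{\ge0}^N$ put
\[
f(x)=\sum_{\sigma\in S_N}\prod_{a<b}Q(z_{\sigma(a)},z_{\sigma(b)})\prod_j(z_{\sigma(j)}/p_j)^{x_j}.
\]
This is an antisymmetric polynomial in $z$ divided by the Vandermonde determinant, hence a polynomial. In particular $f(0)$ has degree zero and is constant. At $z=p$ only the identity contributes, so $f(0)=\prod_{a<b}Q(p_a,p_b)$.

Suppose $x_j=x_{j+1}$. Pair the permutations that differ by exchanging positions $j$ and $j+1$, and use
\[
Q(u,v)(u-qv)+Q(v,u)(v-qu)=0.
\]
This gives $f(x+e_j)=f(x+e_{j+1})$. So the sorting after a ring does not affect $f$, and on sorted vectors
\[
\cL f(x)=\sum_jp_j\big(f(x+e_j)-f(x)\big)=\sum_j(z_j-p_j)f(x).
\]
Choose $z_i=z_{i+1}=\mu_i$, and $z_j=p_j$ for all other $j$. Then $\E f(x(s))=e^{-\gamma s}f(0)$.

\emph{Its main term.} To evaluate $f$ at this point, let $z_i=\mu e^{-\epsilon}$ and $z_{i+1}=\mu e^\epsilon$. Pair the permutations that differ by exchanging the values $i$ and $i+1$, and let $\epsilon\to0$. Write $\prod'$ for a product over all $a<b$ except $(i,i+1)$. The pair containing the identity gives $\prod'Q(z_a,z_b)$ times
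\[
\lim_{\epsilon\to0}e^{-\theta g_i}\frac{\sinh((g_i+1)\epsilon)-q\sinh((g_i-1)\epsilon)}{\sinh\epsilon}=(1+q)h(g_i).
\]
Each other pair is $O\big((1+x_N)\prod_j(z_{\sigma(j)}/p_j)^{x_j}\big)$. Summation by parts gives
\[
\prod_j\Big(\frac{z_{\sigma(j)}}{z_j}\Big)^{x_j}=\prod_{l<N}\Big(\prod_{j>l}\frac{z_{\sigma(j)}}{z_j}\Big)^{g_l}.
\]
Every inner product is at most $1$. For the remaining $\sigma$, there is an $l\ne i$ such that $\sigma$ does not preserve $\{1,\dots,l\}$, and that inner product is less than $1$. Thus, for all small $\eta>0$, the remainder is at most
\begin{equation}\label{rem}
C(1+x_N)\prod_j(z_j/p_j)^{x_j}\sum_{l\ne i}e^{-\eta g_l}.
\end{equation}

\emph{The remainder is negligible.} A bin in a tie occupying ranks $j,\dots,k$ receives balls at rate at most $p_k$, and such a ball raises $x_k$. At most $N!\,(\sum x_j)!/\prod x_j!$ sequences of recipients lead to the sorted vector $x$. Therefore
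\[
\Pr(x(s)=x)\le N!\prod_je^{-p_js}\frac{(p_js)^{x_j}}{x_j!}.
\]
Summing over all of $\mathbb Z_{\ge0}^N$, the expectation of \eqref{rem} at time $s$ is at most
\[
C(1+s)\sum_{l\ne i}\exp\Big(s\big(-\gamma+z_l(e^\eta-1)+z_{l+1}(e^{-\eta}-1)\big)\Big).
\]
Since $z_l<z_{l+1}$ for $l\ne i$, this is $o(e^{-\gamma s})$ when $\eta$ is small.

As $Q(p_i,p_{i+1})=1+q$, we conclude that $H(\infty)=\prod'Q(p_a,p_b)/Q(z_a,z_b)$. Now $Q(u,v)=[k+1]/[k]$ when $u/v=q^k$. So a rank at distance $k$ from $\{i,i+1\}$ contributes
\[
\frac{[k+2]}{[k]}\cdot\frac{[k+1/2]^2}{[k+3/2]^2}.
\]
The products over the two sides telescope to $\Gamma_q(i-1)$ and $\Gamma_q(N-i-1)$.
\end{proof}

The last lemma lets us cut the process into blocks. Let $L_j(r,s)$ count the rings in $(r,s]$ at which a clock of rank at most $j$ raises a rank greater than $j$.

\begin{lemma}\label{energy}
Take increasing rates with sum $P$, and start from empty bins. For $0<r<s$,
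\[
\E\sum_j(x_j(r)-p_jr)^2\le Pr,\qquad\sum_j\delta_j\,\E L_j(r,s)\le\frac{Ps}{2r}.
\]
\end{lemma}

\begin{proof}
If clock $j$ raises rank $k$ at time $t$, then $x_k=x_j$ just before. So $\sum_l(x_l-p_lt)^2$ jumps by $2(x_j-p_jt)+1-2t(p_k-p_j)$. In expectation, the first term cancels the drift between jumps. Since $p_k-p_j=\sum_{j\le l<k}\delta_l$,
\[
\E\sum_j(x_j(s)-p_js)^2+2\sum_j\delta_j\,\E\int_0^st\dd L_j(0,t)=Ps .
\]
This identity holds at every time $s$, and both bounds follow.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of (a) and (b)]
We use the following notation, with $X$ as in the theorem.
\[
\begin{array}{c|cccc}
 &\gamma_*&\ell&J&u_i\\\hline
d=2&1/(2n)&\log n-\frac52\log\log n&\{i:n/2\le i<n\}&(n-i)(\log n)/n\\[2pt]
d=3&3&\log n-\frac32\log\log n&\{i:n/\log^2n\le i<n\}&i/n
\end{array}
\]
Fix real $y_1,y_2$, and fix $u$ with $\nu=\Pr(X\le u)\in(0,1)$. Constants may depend on these. Put $t_i=(\ell+y)/\gamma_*$, where $y=y_1$ if $u_i\le u$ and $y=y_2$ otherwise. Let
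\[
w_i=w(\gamma_it_i),\qquad W=\pi^{-1/2}\big(\nu e^{-y_1}+(1-\nu)e^{-y_2}\big).
\]
We will show that
\begin{equation}\label{goal}
\Pr(\tau_i\le t_i\text{ for all }i)\to\exp(-\tfrac{81}{64}W).
\end{equation}

\emph{Step 1: the weights.} For $d=2$ we have $1/(2i)\le\gamma_i\le1/(2i)+O(i^{-3})$. By \eqref{tail}, $\sum_{i\notin J}\Pr(\tau_i>t_i)=O(ne^{-2\ell})\to0$. On $J$ we have $\gamma_it_i\ge\ell+y+u_i/2$ for large $n$, and $\gamma_it_i=\ell+y+u_i+o(1)$ for bounded $u_i$. In the latter range, $w_i\sim\pi^{-1/2}e^{-y-u_i}(\log n)/n$.

For $d=3$ we have $p_i=3(i-\frac12)^2+\frac14$, so $\gamma_i=3+O(i^{-2})$ and $\inf_i\gamma_i>0$. Splitting at $i=\log n$, \eqref{tail} gives
\[
\sum_{i\notin J}\Pr(\tau_i>t_i)=O\big(n^{-c}\log n+ne^{-\ell}/\log^2n\big)\to0 .
\]
On $J$ we have $w_i\sim\pi^{-1/2}e^{-y}/n$ uniformly.

In both cases the gaps outside $J$ can be ignored, $\sum_Jw_i\to W$, and $\max_Jw_i=O((\log n)/n)$. For $i\in J$ and large $n$ we also have
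\[
\tfrac12\le\gamma_i/\gamma_*\le3,\qquad\theta_i\le n^{-1+o(1)},\qquad\delta_i\ge n^{d-2-o(1)}.
\]

\emph{Step 2: a law of large numbers.} Fix $S>0$ and let $s=S/\gamma_*$, so that $sn^d=O(n^3)$. We claim that
\begin{equation}\label{lln}
\limsup_{n\to\infty}\E\Big|\sum_{i\in J}w_ie^{\gamma_is}h_i(g_i(s))-\tfrac{81}{64}W\Big|\le Ce^{-S/2}.
\end{equation}
Here and below $C$ is independent of $S$, while $O(\cdot)$ terms may depend on it.

Let $K=\lfloor n^{1/4}\rfloor$ and $r=n^{-1/6}s$. Lemma \ref{energy} gives $\sum_J\E L_j(r,s)\le n^{2+1/6+o(1)}$. So some residue class modulo $K$ in $J$ contributes at most $n^{2-1/12+o(1)}$. Call its members \emph{cuts}. Consecutive cuts $j$ and $j+K$ enclose a block $[j+1,j+K]$. Run these blocks from empty on their own clocks, and call their loads $\tilde x_j$. Different blocks are independent.

Apply Lemma \ref{energy} to the full process and to each block. By Cauchy--Schwarz,
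\[
\E\sum_j|x_j(r)-\tilde x_j(r)|\le2\sqrt{n\cdot n^dr}=O(n^{2-1/12}),
\]
where the sum is over ranks in blocks. By Lemma \ref{compare}(b), the distance within a block grows only when a ball crosses one of its two cuts, and then by at most one. Hence
\[
\E\sum_j|x_j(s)-\tilde x_j(s)|\le n^{2-1/12+o(1)}.
\]

Let $J'$ consist of those $i$ for which $i,i+1$ lie in one block, with at least $\sqrt K$ further ranks of that block on each side. Then $|J\setminus J'|=O(K+n/\sqrt K)$, so these other indices have total weight $o(1)$. For $i\in J'$ let $\tilde g_i=\tilde x_{i+1}-\tilde x_i$. Since $h_i$ is $\theta_i$-Lipschitz and $w_i\theta_i\le n^{-2+o(1)}$, the sum in \eqref{lln} differs by $o(1)$ in $L^1$ from
\[
\Sigma=\sum_{i\in J'}w_ie^{\gamma_is}h_i(\tilde g_i(s)).
\]
By independence of the blocks, $\operatorname{Var}\Sigma=O(K\max_Jw_i)\to0$.

To find $\E\Sigma$, fix $i\in J'$. Compare its block with one whose rates are $\hat p_j=p_i(p_{i+1}/p_i)^{j-i}$. These rates give the same $\gamma_i$ and $h_i$. The second differences of $\log p_j$ in the block are $O(i^{-2})$, so $|\hat p_j-p_j|=O(p_iK^2/i^2)$. We can therefore couple the clocks so that the expected number of unshared rings by time $s$ is $O(K^3p_is/i^2)=O(K^3)$. By Lemma \ref{compare}(b), the replacement changes $\E h_i(\tilde g_i(s))$ by $O(\theta_iK^3)=o(1)$. Lemma \ref{geom} now gives, uniformly on $J'$,
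\[
\big|e^{\gamma_is}\E h_i(\tilde g_i(s))-\tfrac{81}{64}\big|\le Ce^{-S/2}+o(1).
\]
This proves \eqref{lln}.

\emph{Step 3: Poisson approximation.} For $i\in J$, let $\cE_i,\cE_i^s,\cB_i$ be the events of Lemma \ref{decouple} with $t=t_i$. For large $n$, that lemma gives $\sum_J\Pr(\cB_i)\le Ce^{-S/2}$. At this cost we may replace every $\cE_i$ by $\cE_i^s$.

Condition on the history up to time $s$. The event $\cE_i^s$ then depends only on clocks $i$ and $i+1$. Call its conditional probability $\rho_i$. By Lemma \ref{two}(c), uniformly in $i\in J$ and in the history,
\[
\rho_i=w_i\big(e^{\gamma_is}h_i(g_i(s))+o(1)\big).
\]
We use Theorem 1 of \cite{agg} in the following form. Suppose each event in a finite sequence is independent of the family of all events not adjacent to it, and the probabilities are $\rho_i$. Then the probability that none occurs is within $b_1+b_2$ of $\exp(-\sum\rho_i)$. Here $b_1=\sum_{|i-j|\le1}\rho_i\rho_j$, and $b_2$ is twice the expected number of adjacent pairs that both occur.

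In our case $b_1\to0$ uniformly. For $b_2$, observe that $\cE_i^s\cap\cE_{i+1}^s\subseteq\cB_i\cup\cB_{i+1}$. Indeed, outside $\cB_{i+1}$ the event $\cE_{i+1}^s$ implies $\cE_{i+1}$, which supplies a contact for gap $i$ after time $s$. So $\E b_2\le Ce^{-S/2}$. Combining this with \eqref{lln}, and letting $n\to\infty$ and then $S\to\infty$, we obtain \eqref{goal}.

\emph{Step 4: conclusion.} Consider the maxima of $\gamma_*\tau_i-\ell-\log c_0$ over $\{u_i\le u\}$ and over $\{u_i>u\}$. By \eqref{goal}, they converge jointly to independent Gumbel variables shifted by $\log\nu$ and $\log(1-\nu)$. The larger of these is a standard Gumbel variable. Independently of its value, it is the first with probability $\nu$. Hence $(\gamma_*\tau-\ell-\log c_0,u_I)\to(\mathcal G,X)$, with independent coordinates.

The rings form a Poisson process of rate $n^d$. By Kolmogorov's inequality, on $[0,2\ell/\gamma_*]$ it stays within $n^2$ of its mean with probability $1-o(1)$. So $\gamma_*T/n^d-\gamma_*\tau\to0$ in probability.
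\end{proof}

\begin{proof}[Proof of (c)]
Let $a=(d-1)/2\ge3/2$. Since $p_i/i^{d-1}$ increases with $i$,
\[
\sqrt{\gamma_i}\ge\sqrt{p_2}\,2^{-a}\big((i+1)^a-i^a\big).
\]
Hence $\gamma_i\ge ci$. For $i\ge2$ we also get
\[
\sqrt{\gamma_i}\ge\sqrt{p_2}\big((3/2)^a-1\big)>\sqrt{p_2}-1=\sqrt{\gamma_1}.
\]
(The strict inequality is clear for $d\ge5$; for $d=4$ it reads $3.24\ldots>2.87\ldots$) So \eqref{tail} gives $\Pr(\tau>t)\le Ce^{-\gamma_1t}$ for $t\ge1$. In the other direction, Lemma \ref{compare}(c) gives $\Pr(\tau_1>t)\ge2^{-d}\psi_t(0)$, and Lemma \ref{two}(a) applies. Both bounds are uniform in $n$.

The rates do not depend on $n$, so we can run the processes for all $n$ on the same clocks. By Lemma \ref{compare}(a), the nonnegative integer $x_j(t)$ is nonincreasing in $n$. It changes only at rings of clocks $1,\dots,j$. Thus for fixed $k$ and $t$, the path of $(x_1,\dots,x_{k+1})$ on $[0,t]$ is almost surely the same for all large $n$.

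Given $\eta>0$, choose $\epsilon$ so that clocks $1$ and $2$ are silent on $[0,\epsilon]$ with probability at least $1-\eta$. On that event $\tau_1>\epsilon$. By \eqref{tail}, choose $k$ and $t$ so that, for every $n$,
\[
\Pr\Big(\max_{i>k}\tau_i>\epsilon\Big)<\eta,\qquad\Pr(\tau>t)<\eta .
\]
Outside these exceptional events, $(\tau,I)$ is determined by the path above. So for any two large values of $n$, the pairs $(\tau,I)$ are equal with probability at least $1-6\eta$. They therefore converge in total variation to a pair $(Z_d,I_d)$, which inherits the tail bounds. Finally $T/n^d-\tau\to0$ in probability, as in Step 4.
\end{proof}

\subsection{Proof of Theorem \ref{opt}}

\begin{proof}
Normalize so that $\sum p_i=1$. Let $\ell=\log n-\frac32\log\log n$, $m=n^3(\ell-M)/3$ and $t=m+n^2$. At least $m$ balls arrive by time $t$ with probability $1-o(1)$. So it suffices to bound $\Pr(\tau\le t)$.

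If $p_1+p_2<n^{-4}$, two bins are still empty at time $t$ with probability $1-o(1)$. Assume otherwise. If the rates are not strictly increasing, take the least $i$ with $p_{i+1}\le p_i$. Then $p_i>0$ and $G_i$ visits $0$ at arbitrarily late times, so $\tau=\infty$ almost surely by Lemma \ref{compare}(c). We may thus assume that the rates increase strictly and $p_2\ge n^{-4}/2$.

Call $i$ \emph{good} if $i\ge2$ and $p_{i+1}\le2p_i$. All but $O(\log n)$ indices are good. Put $v_i=t(\sqrt{p_{i+1}}-\sqrt{p_i})^2$ and $\bar w(v)=(1+v)^{-3/2}e^{-v}$. For good $i$, consider the event that clock $i$ rings after time $t$ while $G_i=0$. By Lemma \ref{two}(a) it has probability at least $c\bar w(v_i)$, and by Lemma \ref{compare}(c) it forces $\tau>t$. These events are independent for indices of the same parity. Choosing the better parity,
\begin{equation}\label{low}
\Pr(\tau\le t)\le\exp\Big(-c\sum_{i\text{ good}}\bar w(v_i)\Big).
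\end{equation}

Let $\Delta_i=(1-\sqrt{v_i/\ell})_+\in[0,1]$ and $\Delta=\sum_{i<n}\Delta_i$. Then
\[
\sqrt{tp_j}\ge\sum_{i<j}\sqrt{v_i}\ge\sqrt\ell\,(j-1-\Delta)_+ .
\]
Squaring and summing over $j$,
\[
t\ge\frac\ell3(n-1-\Delta)_+^3\ge\frac\ell3\big(n^3-3n^2(\Delta+1)\big).
\]
It follows that $\Delta\ge Mn/(3\ell)-2$. If $\Delta_i>0$, then $v_i<\ell$ and
\[
\bar w(v_i)\ge\bar w(\ell)e^{\ell-v_i}\ge\bar w(\ell)(\ell-v_i)\ge\bar w(\ell)\,\ell\Delta_i .
\]
Since $\bar w(\ell)\sim1/n$, the sum in \eqref{low} is at least $\bar w(\ell)\,\ell(\Delta-O(\log n))\ge M/3-o(1)$. All the error terms are uniform over the rule.
\end{proof}

\section{Conclusions and Future Work}

The way UNFAIR freezes changes at $d=3$. With two choices the last tie is near the top, with four or more it is at the bottom, and with three it can be anywhere. At $d=3$ the freezing time is the smallest possible for a rank rule, up to $O(n^3)$ balls.

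Three questions remain open. We have no closed form for the law of $(Z_d,I_d)$ when $d\ge4$. Theorem \ref{opt} does not determine the best term of order $n^3$ among rank rules. Finally, all our limits take $d$ fixed and the bins initially empty, and it would be interesting to know what replaces $81/64$ for other starting configurations.

\end{document}
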